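# The Price of Fixed Messages: Limits of Return Gap Minimization via Clustering in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete messages in cooperative multi-agent reinforcement learning can be designed by clustering local observations under the visitation distribution. Chen, Lan and Joe-Wong relate the return gap to the loss of such a clustering and then relax that loss to a cosine distance. We determine what this approach could guarantee if the relaxation cost nothing.

Suppose that under every visitation distribution some $b$-bit clustering has small loss, and that the agents use stationary, memoryless message functions and policies without shared randomness. Let $H$ be the episode length, $A$ the joint action space, and $\kappa=\min\{H,\sqrt{H|A|}\}$. For constant accuracy, advantages bounded by one, and $b\ge C\log H$, the worst-case message length needed for a small return gap is $\Theta(b\kappa^{1-1/n})$ bits for $n\ge2$ senders with randomized labels. It is $\Theta(b\kappa)$ bits for deterministic labels when only one listening agent acts. With deterministic labels and two acting agents, no length depending only on $b$, $H$ and $|A|$ suffices. A step counter shared by all agents removes the overhead.

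## 1 Introduction

A team whose members each see part of the environment must decide what is worth telling one another. When bandwidth is scarce, each agent has to map many observations to a few labels. RGMComm (Chen, Lan and Joe-Wong 2024) treats this choice as *clustering*: observations share a label when their action-value vectors, weighted by visitation probabilities, are similar. Its stated guarantee is a return gap of $O(\sqrt\epsilon\,nQ_{\max})$, where $\epsilon$ is the average cosine distance within clusters.

The argument has two stages. The first passes from the return gap to a *clustering loss*, the action-value lost by acting on labels instead of observations. The second bounds this loss by the cosine distance. The natural way to improve the result is to sharpen the second stage, and the most one could achieve is to minimize the clustering loss itself.

In this paper, we determine how far that improvement can go. We assume that under **every** visitation distribution, some $b$-bit clustering has loss at most $\delta$. We then ask how many bits a fixed message function needs to make the return gap small.

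The obstacle is that the visitation distribution responds to the clustering. Actions reveal which distinctions the messages preserve, and the dynamics can move to states where those distinctions are useless. This happens in ordinary Dec-POMDPs whose transitions are fixed before the protocol is chosen.

Call labels *hard* if they are deterministic functions of the observation, as in the analysis of RGMComm, and *soft* if they are sampled. Put
$$\kappa=\min\{H,\sqrt{H|A|}\}.$$
Fix $\delta\in(0,1/10]$, assume $V^*-Q^*\le1$, and let $b\ge C\log_2H$. The worst-case message length needed to bring the gap below $1/5$ is given in the table. All constants depend only on $\delta$.

| Stationary protocol | Bits per message |
|---|---|
| Soft labels, $n\ge2$ senders | $\Theta(b\kappa^{1-1/n})$ |
| Hard labels, only one listening agent acts | $\Theta(b\kappa)$ |
| Hard labels, two agents act | Unbounded, even for fixed sufficiently large $H$ and $\lvert A\rvert$ |

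Our contributions are the following:

- We prove the lower bounds in the table against arbitrary message functions and policies of each type. They have no logarithmic slack in the stated range.
- We show that, with hard labels, the return gap can be nearly $3/4$ although the clustering loss is nearly zero under every distribution, including the policy's own.
- We give a protocol, GridComm, that attains the first two rows, and we show that $b$ bits suffice when all agents share a step counter.

## 2 Related Work

RGMComm introduced the cosine-distance bound, and RGMDT (Chen et al. 2024) carried it over to decision-tree policies. RAVEN (Sun et al. 2026) uses a receiver-conditioned distortion and bounds the one-step decision loss under a fixed input distribution. Chauhan and Bera (2026) study how compression errors accumulate over the horizon. We ask instead how many bits it takes to keep the error small once the distribution reacts. Avoiding such a reaction with a time-dependent policy goes back at least to forward training (Ross and Bagnell 2010).

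The closest mathematical work is on adaptive data analysis. About $\sqrt H$ copies of a randomized estimator can answer $H$ adaptive scalar queries (Dwork et al. 2015; Hassidim et al. 2020), and Blanc (2023) treats subsampled queries with larger output sets. Our upper bound combines this stability idea with the row-and-column technique for simultaneous messages (Ambainis 1996; Babai and Kimmel 1997). Mironov, Naor and Segev (2008) connected simultaneous messages to adversarial sketching.

For lower bounds, Hardt and Ullman (2014) and Steinke and Ullman (2015) combine encryption with fingerprinting codes (Tardos 2003). Kaplan et al. (2021) make the encryption information-theoretic. They obtain a square-root lower bound, up to logarithms, for a single streaming algorithm with scalar outputs. Quadratic attacks are also known for linear sketches (Ahmadian, Cohen and Stemmer 2025; Cohen and Stemmer 2026). We follow the same encrypt-and-trace plan, with a selection task in the spirit of Steinke and Ullman (2017) and the density-restoring partition of Göös, Pitassi and Watson (2017). To our knowledge, the tight joint dependence on $b$, $H$, $|A|$ and $n$ is new, as is the impossibility result for two acting agents.

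## 3 Preliminaries and Problem Formulation

**Dec-POMDP:** We consider a finite Dec-POMDP with state space $\mathcal S$, agents $0,1,\dots,n$, joint action space $A$ and rewards in $[0,1]$. Agent $i$ observes $o_i(s)$; observation noise can be included in the state. The state records the step number, which the agents need not observe. The process restarts after $H$ steps, so the average return is $J=\frac1H\mathbb E\sum_{t=1}^HR_t$.

Agents $1,\dots,n$ are *senders*, and agent $0$ only listens. An agent *acts* if it has more than one action. The broadcast model of RGMComm is the case where agent $0$ does not act. If only agent $0$ acts, letting it broadcast changes nothing, so all our examples belong to that model.

**Stationary protocols:** At each step the senders simultaneously broadcast labels $m_j\sim g_j(\cdot\mid o_j)$. Each agent then draws $a_i\sim\pi_i(\cdot\mid o_i,m_1,\dots,m_n)$. All draws use fresh private randomness. The protocol uses $B$ bits if each sender has at most $2^B$ labels. Hard labels are the special case of deterministic $g_j$.

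**Return gap:** Let $V^*$ and $Q^*$ give the optimal remaining reward in an episode when the state is observed, and let $J^*$ be the corresponding average return. Write
$$\ell(s,a)=V^*(s)-Q^*(s,a),\qquad \Delta=\max_{s,a}\ell(s,a).$$
Thus $\Delta$ is at most the highest action-value. Summing $\mathbb E\,\ell(s_t,a_t)=\mathbb E[V^*(s_t)-R_t-V^*(s_{t+1})]$ over an episode gives the performance difference identity (Kakade and Langford 2002):
$$J^*-J(\pi,g)=\frac1H\sum_{t=1}^H\mathbb E\,\ell(s_t,a_t).\tag{1}$$
In every example below, the joint observation identifies an action of reward one. Hence $J^*=1$ is also the return of the ideal policy that sees all observations, and $\ell=1-R$.

**Clustering loss:** A *code* $z$ consists of deterministic message functions $g$ and deterministic action rules. It plays a joint action $a_z(s)$ in state $s$. For a distribution $d$ on $\mathcal S$, define
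$$\mathcal L(g,d)=\min_{z\text{ using }g}\ \sum_sd(s)\,\ell(s,a_z(s)).$$
For one non-acting sender and a jointly observed state, this is the right side of Eq. (8) in the RGMComm paper, before the cosine relaxation.

Let $\mathcal D$ be the set of visitation distributions $d(s)=\frac1H\sum_t\Pr(s_t=s)$ of all policies, including centralized and history-dependent ones. The Dec-POMDP is **$(b,\delta)$-clusterable** if every $d\in\mathcal D$ admits $b$-bit message functions $g$ with $\mathcal L(g,d)\le\delta$. Our examples have this property for every distribution on $\mathcal S$.

## 4 Lower-Bounding the Return Gap

This section gives the constructions, statements and proof sketches, and ends with a one-bit example. Appendix A contains the complete proofs.

**The tracing game.** Given $H,|A|\ge2$ and a key length $L$, set
$$r=\min\{\lfloor|A|/2\rfloor,H\},\quad N=100H^2,\quad T=\lceil100H/r\rceil,\quad\theta=20\sqrt T.$$
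There are $U=rN$ items, in $r$ groups of size $N$. Each item begins the episode active, with score zero. Let $N_i$ be the current number of active items in group $i$. A step proceeds as follows.

1. For each group, draw $\mu_i$ uniformly from $[-1,1]$. Give its active items independent signs $q_u\in\{\pm1\}$ of mean $\mu_i$, and then discard $\mu_i$. Inactive items have $q_u=0$. Put
$$v_i=\frac1{N+2}\sum_{u\text{ in group }i}q_u,\qquad\bar v=\frac1r\sum_i|v_i|.$$
2. Sender $j$ observes only its keys $x^j=(x^j_u)_u$, which are independent and uniform in $\mathbb F_2^L$. Agent $0$ observes fresh uniform masks $y^j_u\in\mathbb F_2^L$ and the products $q_uG_u$, where
$$G_u=\prod_{j=1}^n(-1)^{\langle x^j_u,y^j_u\rangle}.$$
It also observes the *ledger*: the step number, the scores, the active items, and how often each group has been chosen.
3. Agent $0$, the only acting agent, chooses a group $i$ and a sign $\sigma$. The reward is $1-\frac12(\bar v-\sigma v_i)_+$.
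4. Each active item $u$ of group $i$ adds $\sigma(\alpha_iq_u-v_i)$ to its score, where $\alpha_i=(N_i+2)/(N+2)$. An item becomes inactive when its score reaches $\theta$ or its group has been chosen $T$ times.

In the *fresh-key* game the keys are redrawn at every step. In the *fixed-key* game they are drawn once per episode. Both games have finitely many states, and the joint observation determines the state. Duplicating actions makes their number exactly $|A|$.

**Lemma 1.** *(Clusterability.) Let $\delta\in(0,1)$ and $h=\lceil4/\delta^2\rceil$. Both games are $(h^3L,\delta)$-clusterable.*

**Proof Sketch.** The senders reveal the keys of the same random sample of items, and agent $0$ picks the sampled group that looks best. For any given distribution, one fixed sample does at least as well as the random one.

Next consider an *idealized game* without keys. At each step a set $F$ of items is drawn from a fixed distribution, independently of the past and of the current signs. Agent $0$ may use the past, the set $F$, the signs in $F$ and private randomness. Define the *exposure*
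$$\Lambda=\sum_u\min\{1,\kappa p_u\},\qquad p_u=\Pr(u\in F).$$

**Lemma 2.** *(Tracing Lemma.) Every strategy in the idealized game has average loss at least $0.24-88\Lambda/\kappa$.*

**Proof Sketch.**

*Step 1: Charging good decisions to items.* The score increments in a step sum to exactly $2\sigma v_i$. An unexposed item's increment has mean zero.

*Step 2: Limiting each item's contribution.* An item contributes little if it is rarely exposed, and it is deactivated once it has contributed $\theta$.

*Step 3: Keeping the benchmark high.* Most items stay active, so $\mathbb E\bar v$ remains close to $1/2$ or above.

**Lemma 3.** *(Impact of Short Messages.) Let $L\ge60\log_2H$ and $k=(2B+3)/L$.*

*(a) In the fresh-key game, the average loss of any $B$-bit stationary protocol is within $0.01$ of that of an idealized strategy with $\Lambda\le k\kappa^{1/n}$.*

*(b) In the fixed-key game with one sender, the average loss of any $B$-bit stationary protocol with hard labels is within $0.01$ of that of a mixture of idealized strategies with $\mathbb E\Lambda\le k$.*

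**Proof Sketch.** A $B$-bit message amounts to revealing at most $k$ keys on average. A sign is exposed only when all senders reveal its key. In part (a) they choose their keys independently, so they can agree often only on a small set of items.

**Theorem 4.** *For every $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $n\ge1$, $H\ge2$, $|A|\ge2$ and $b\ge C\log_2H$ be integers. Each statement below holds for some $(b,\delta)$-clusterable Dec-POMDP with these parameters in which $\Delta\le1$ and only agent $0$ acts.*

*(a) Every stationary protocol with $B\le c\,b\,\kappa^{1-1/n}$ has return gap at least $1/5$.*

*(b) Every stationary protocol with hard labels and $B\le c\,b\,\kappa$ has return gap at least $1/5$.*

**Proof.** Take $h$ from Lemma 1, and set $L=\lfloor b/h^3\rfloor$, $C=48000h^3$ and $c=1/(32000h^3)$. Then $L\ge b/(2h^3)\ge24000\log_2H$, so
$$k\le4h^3B/b+1/8000.$$
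For (a), use the fresh-key game. For (b), use the fixed-key game with one sender and add $n-1$ senders with constant observations. Lemma 1 gives clusterability. In both cases Lemma 3 gives mean exposure at most $\kappa/4000$. By Lemma 2 and (1), the gap is at least $0.24-0.022-0.01>1/5$. ∎

When several agents act, hard labels cause a further problem. Given the joint observation, the agents' actions are independent, so they cannot randomize while remaining coordinated.

**Theorem 5.** *Let $\delta\in(0,1/2)$, $H\ge4/\delta^2$ and $B\ge0$. There is a two-agent Dec-POMDP with $\Delta\le1$, in which both agents send and each has at most $2/\delta$ actions, such that:*

- *$\mathcal L(g,d)\le\delta$ for every $g$ and every distribution $d$;*
- *every stationary protocol with hard $B$-bit labels has return gap at least $3/4-\delta$.*

**Proof Sketch.** The agents must choose the same action while avoiding a forbidden one, which short messages cannot identify. The observations freeze as soon as both agents choose it. Nearly deterministic agents then repeat their mistake, while strongly randomized agents seldom agree.

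*Remark 6.* Theorem 5 shows that the clustering loss does not bound the return gap of hard-label protocols, even under the optimal protocol's own visitation distribution. We do not claim that our examples have small cosine distance. They limit what can be gained by replacing that distance with the exact loss.

**An illustrative example.** With $O(H/\delta)$ actions, the overhead already appears at $b=1$. There are $\lceil H/\delta\rceil$ doors. At every step, sender $j$ sees a fresh uniform bit $x^j_u$ for each door $u$. Agent $0$ sees which doors it has chosen earlier in the episode. It names a door $u$ and a bit, and earns one if the door is new and the bit equals $x^1_u\oplus\dots\oplus x^n_u$. Under any distribution on states, some door has been used with probability at most $\delta$. Sending that door's bits shows that the problem is $(1,\delta)$-clusterable.

Now take any $B$-bit stationary protocol. Let $F_j$ be the set of doors whose bit $x^j_u$ can be guessed from the current label $m_j$ with probability at least $3/4$. Each such bit has conditional entropy below $5/6$. Subadditivity of entropy therefore gives $\mathbb E|F_j|\le6B$.

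The sets $F_j$ are independent, so $p_u=\Pr(u\in\bigcap_jF_j)$ satisfies $\sum_up_u^{1/n}\le6B$ by the AM–GM inequality. The expected number of doors that ever enter the intersection is at most
$$\sum_u\min\{1,Hp_u\}\le6BH^{1/n}.$$
Each door pays at most once, and a door outside the intersection pays with probability at most $3/4$. Thus $J\le\frac34+\frac32BH^{1/n-1}$. The gap is at least $1/8$ unless $B>H^{1-1/n}/12$.

## 5 GridComm Design: Attaining the Lower Bound

Theorem 4 suggests spreading decisions over enough codes that the dynamics cannot react to any one of them. GridComm does this without shared randomness. It is an existence result, and we do not address its computational cost.

**Selecting codes:** The set $\mathcal D$ is a polytope, and there are finitely many $b$-bit codes. By clusterability and the minimax theorem, some distribution $\rho$ over these codes satisfies
$$\mathbb E_{z\sim\rho}\sum_sd(s)\,\ell(s,a_z(s))\le\delta\qquad\text{for all }d\in\mathcal D.\tag{2}$$
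Given $\eta\in(0,1]$, let $K$ be the least power of two with $K\ge\kappa\eta^{-3/2}$. Draw $K$ independent codes from $\rho$ at design time. Arrange them in a grid $[K_1]\times\dots\times[K_n]$ whose side lengths are powers of two within a factor two of $K^{1/n}$.

**Generating messages:** At each step, sender $j$ draws $u_j$ uniformly from $[K_j]$. It broadcasts $u_j$ and its label under every code whose $j$th index is $u_j$. Sender $1$ adds a flag, raised with probability $\eta$. If the flag is raised, all agents act uniformly at random. Otherwise they follow the code at $(u_1,\dots,u_n)$, all of whose labels have been sent.

**Theorem 7.** *Let a Dec-POMDP be $(b,\delta)$-clusterable with $b\ge1$. A return gap of at most $\delta+2\eta\Delta$ is attained by a stationary protocol with:*

*(a) soft labels of at most $5bK^{1-1/n}$ bits if $n\ge2$, or $b+\log_2K+1$ bits if $n=1$;*

*(b) hard labels of $bK$ bits, if only agent $0$ acts.*

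**Proof Sketch.** Replacing one code changes the law of the whole episode by at most $\eta$ in total variation. Each code therefore faces a visitation distribution that is nearly independent of it, and (2) applies.

For $\delta\le1/10$, $\eta=1/40$ and $\Delta\le1$, the gap is below $1/5$. Together with Theorems 4 and 5, this proves the table in the introduction.

*Remark 8.* If all agents know the step number, $b$-bit hard labels give gap at most $\delta$. Draw independent codes $z_1,\dots,z_H\sim\rho$ and use $z_t$ at step $t$. Since $z_t$ is independent of $s_t$, equations (1) and (2) bound the expected gap by $\delta$. Some fixed sequence does at least as well.

## 6 Conclusion

A good clustering for every visitation distribution does not yield one good message function. For constant accuracy, bounded advantages and $b\ge C\log H$, we determined the cost of obtaining one up to constant factors. For hard labels and two acting agents, the cost is unbounded. These limits hold for every message function, so a better clustering objective cannot remove them, whereas a shared step counter does. We have not treated the sharp dependence on the accuracy, or small action spaces with $b\ll\log H$.

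## Appendix A: Complete Proofs

### A.1 Proof of Lemma 1

Choose $h$ groups $i_1,\dots,i_h$ and $h^2$ items in each, all uniformly with replacement. Every sender transmits its keys for these items, using $h^3L$ bits. Agent $0$ computes their $G_u$ and recovers their $q_u$.

Fix a state. Let $\hat v_l$ be $N/(N+2)$ times the mean of the $l$th sample. Given $i_l$, it has mean $v_{i_l}$ and variance at most $h^{-2}$. Hence $e=\max_l|\hat v_l-v_{i_l}|$ satisfies $\mathbb Ee\le h^{-1/2}$.

Agent $0$ chooses the group with the largest $|\hat v_l|$ and the sign of that estimate. Its action $(i,\sigma)$ satisfies
$$\sigma v_i\ge\max_l|v_{i_l}|-2e\ge\frac1h\sum_l|v_{i_l}|-2e.$$
The last average has mean $\bar v$ and variance at most $1/h$. The expected loss is therefore at most $\frac32h^{-1/2}\le\delta$ in every state. Averaging over any $d$ shows that some fixed sample has loss at most $\delta$ under $d$. ∎

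### A.2 Proof of Lemma 2

If $\Lambda>\kappa$, the claimed bound is negative. We may therefore assume $\sum_up_u\le\Lambda\le H$. Let $Z_u$ be the final score of item $u$. Every score increment has absolute value at most two.

*Step 1: Charging good decisions to items.* The increments caused by action $(i,\sigma)$ sum to $\sigma((N_i+2)v_i-N_iv_i)=2\sigma v_i$. Therefore
$$\sum_uZ_u=2\sum_t\sigma_tv_{i_t},\tag{3}$$
where $v_{i_t}$ is evaluated at step $t$.

Condition on the past, the current set $F$, the signs in $F$ and the current action. Suppose the chosen group has $f$ exposed active items, whose signs sum to $\Sigma$. The action carries no further information about the other signs. By Laplace's rule of succession, each unexposed active sign in that group has conditional mean $\Sigma/(f+2)$. The conditional mean of $v_i$ is thus
$$\frac1{N+2}\Big(\Sigma+(N_i-f)\frac{\Sigma}{f+2}\Big)=\alpha_i\frac{\Sigma}{f+2}.$$
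It follows that the increment of every unexposed item has conditional mean zero.

*Step 2: Limiting each item's contribution.* Step 1 gives $\mathbb EZ_u\le2Hp_u$, and deactivation gives $Z_u\le\theta+2$. Since $r\le H$, we have $T\le101H/r$ and $\theta+2\le203\sqrt{H/r}$. Also $\sqrt{Hr}\ge\kappa/\sqrt3$. Hence $(\theta+2)/(2H)\le176/\kappa$, and (3) yields
$$\frac1H\sum_t\mathbb E[\sigma_tv_{i_t}]\le\sum_u\min\{176/\kappa,\,p_u\}\le176\Lambda/\kappa.\tag{4}$$

*Step 3: Keeping the benchmark high.* Every deactivated item falls into at least one of three classes.

- Its group was chosen $T$ times. There are at most $H/T\le r/100$ such groups.
- It was exposed at some step. The expected fraction of such items is at most $H\sum_up_u/U\le1/100$.
- The sum of its increments over unexposed steps reached $\theta$. This sum is a martingale with at most $T$ nonzero increments, so its final second moment is at most $4T$. By Doob's maximal inequality, the event has probability at most $4T/\theta^2=1/100$.

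At every step, the expected active fraction is therefore at least $0.97$. Jensen's inequality, conditional on $\mu_i$, gives
$$\mathbb E\big[|v_i|\,\big|\,N_i\big]\ge\frac{N_i\,\mathbb E|\mu_i|}{N+2}=\frac{N_i}{2(N+2)}.$$
Since $N\ge400$, we obtain $\mathbb E\bar v\ge0.48$. The loss is at least $\frac12(\bar v-\sigma v_i)$, so (4) completes the proof. ∎

### A.3 Proof of Lemma 3

Put $\xi=(1+2^{-L/2})^U-1$. Since $U\le100H^3$ and $2^{-L/2}\le H^{-30}$, we have $\xi\le200H^{-27}$. Consequently
$$H^2\sqrt\xi\le0.01.\tag{5}$$

*Step 1: Refining a message.* Consider a deterministic $B$-bit message function on $X=(\mathbb F_2^L)^U$. Partition each of its cells by the following rule, repeated until the cell is exhausted.

Let $Y$ be the remaining part of the cell. Choose a maximal set $F$ of items for which some value $w$ satisfies $\Pr_{x\sim Y}(x_F=w)\ge2^{-L|F|/2}$. The empty set always qualifies. Remove the *piece* $P=\{x\in Y:x_F=w\}$.

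The keys in $F$ are constant on $P$. By maximality,
$$\max_{w'}\Pr_{x\sim P}(x_I=w')\le2^{-L|I|/2}\qquad\text{whenever }I\cap F=\emptyset.\tag{6}$$
Moreover, $|Y|2^{-L|F|/2}\le|P|\le|X|2^{-L|F|}$, so $|Y|\le|X|2^{-L|F|/2}$.

Within a cell, all pieces with $|F|\ge f$ lie in the remainder from which the first such piece was removed. For uniform $x\in X$, it follows that $\Pr(|F|\ge f)\le2^{B-Lf/2}$. Therefore
$$\mathbb E|F|\le\int_0^\infty\min\{1,2^{B-Lf/2}\}\,df\le\frac{2B+3}{L}=k.\tag{7}$$
A soft message function is a mixture of deterministic ones. We refine each of them and record the sampled function together with the piece, so (6) and (7) still hold.

*Step 2: Fresh keys.* Let $P_j$ and $F_j$ be the piece and the set of sender $j$ at a given step, and let $F=\bigcap_jF_j$. The pieces and masks determine $G_u$ for $u\in F$.

Given the pieces, the senders' key vectors are independent and uniform on them. For nonempty $I\subseteq F^c$, the conditional Fourier coefficient of $(G_u)_{u\notin F}$, given the pieces and masks, is
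$$\hat G(I)=\prod_j\mathbb E_{x^j\sim P_j}(-1)^{\sum_{u\in I}\langle x^j_u,y^j_u\rangle}.$$
The mean square of the $j$th factor over $y^j$ is the probability that two independent draws from $P_j$ agree on $I$. By (6), this is at most $2^{-L|I\setminus F_j|/2}$. Every item of $I$ lies outside some $F_j$, so $\mathbb E_y\hat G(I)^2\le2^{-L|I|/2}$.

These bounds sum to at most $\xi$. By Parseval's identity and Cauchy–Schwarz, the conditional law of $(G_u)_{u\notin F}$ is within expected total variation $\sqrt\xi/2$ of uniform.

Replace these $G_u$ by independent uniform signs at every step. The pieces, masks and $G$ are drawn afresh at each step, independently of the signs $q$. Thus the average loss changes by at most $H\sqrt\xi/2\le0.01$. After the replacement, agent $0$'s view can be simulated from the ledger, $F$ and $(q_u)_{u\in F}$. The protocol has become an idealized strategy.

The sets $F_j$ are independent, so $p_u=\prod_j\Pr(u\in F_j)$. By AM–GM and (7),
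$$\Lambda\le\kappa^{1/n}\sum_up_u^{1/n}\le\kappa^{1/n}\cdot\frac1n\sum_j\mathbb E|F_j|\le k\kappa^{1/n}.$$
This proves (a).

*Step 3: Fixed keys.* With one sender and hard labels, the piece $P$ and its set $F$ are constant during the episode. Condition on $P$. Replacing each $G_u$, $u\notin F$, by a fresh uniform sign again gives an idealized strategy. Its exposure is $|F|$, whose mean is at most $k$. It remains to bound the effect of this replacement when the keys are reused.

Given $x$, the law of $(y_u,G_u)_{u\notin F}$ has density
$$D_x=\prod_{u\notin F}\big(1+G_u(-1)^{\langle x_u,y_u\rangle}\big)$$
with respect to the uniform law. Taking inner products under that uniform law,
$$\langle D_x-1,D_{x'}-1\rangle=2^{|\{u\notin F:\,x_u=x'_u\}|}-1\ge0.$$
For independent $x,x'\sim P$, the mean of this quantity is $\sum_{\emptyset\ne I\subseteq F^c}\Pr(x_I=x'_I)$, which is at most $\xi$ by (6).

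Let $\phi$ be a function with values in $[0,1]$, and let $\chi(x)$ be the sign of $\langle D_x-1,\phi\rangle$. Then
$$\mathbb E_x|\langle D_x-1,\phi\rangle|\le\big\|\mathbb E_x[\chi(x)(D_x-1)]\big\|_2\le\sqrt\xi.\tag{8}$$

Fix the ledger and the signs $q$. After averaging over the masks in $F$, the probability of a given action is such a function $\phi$, and it does not depend on $x\in P$. There are $2r\le2H$ distinct actions. By (8), the real and idealized action laws are within total variation $H\sqrt\xi$ on average over $x$.

For fixed $x$, both processes on ledgers, signs and actions are Markov, and they differ only in these action laws. Their total variation distance is at most the sum of the one-step distances, averaged along the idealized process. That process is independent of $x$ given $P$. Averaging over $x$ therefore bounds the distance by $H^2\sqrt\xi$, which is at most $0.01$ by (5). This proves (b). ∎

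### A.4 Proof of Theorem 5

Choose a prime $p\in[1/\delta,2/\delta]$ and a large integer $N$. Agent $1$ observes $x\in\mathbb F_p^N$, agent $2$ observes $y\in\mathbb F_p^N$, and both choose actions in $\mathbb F_p$. The reward is one if $a_1=a_2\ne\langle x,y\rangle$, and zero otherwise.

Call $a_1=a_2=\langle x,y\rangle$ a *hit*. Up to and including the first hit, every step draws a fresh uniform pair $(x,y)$. The pair then stays fixed for the rest of the episode.

Under any $d$, some $a$ equals $\langle x,y\rangle$ with probability at most $1/p$. If both agents always play that $a$, their loss is at most $1/p$. Hence $\mathcal L(g,d)\le\delta$ for every $g$.

*Step 1: Independent actions.* Fix a protocol with hard labels. Let $w_a(x,y)$ be the probability that both agents play $a$. Put $W=\sum_aw_a$ and $w_*=w_{\langle x,y\rangle}$. Given $(x,y)$ the two actions are independent, so Cauchy–Schwarz gives $\sum_a\sqrt{w_a}\le1$. Hölder's inequality then gives $\sum_aw_a^2\ge W^3$. Therefore
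$$\sum_{a\ne a'}w_aw_{a'}\le W^2-W^3\le W/4.\tag{9}$$

*Step 2: Hiding the forbidden action.* For functions $\phi,\psi$ with values in $[0,1]$ and uniform $x,y$,
$$\big|\mathbb E\big[\phi(x)\psi(y)\big(\mathbf 1\{\langle x,y\rangle=a\}-1/p\big)\big]\big|\le p^{-N/2}.$$
This is Lindsey's bound. It follows by expanding the indicator in additive characters, since the matrix of each nontrivial character of $\langle x,y\rangle$ has operator norm $p^{N/2}$.

Each $w_a$ and each $w_aw_{a'}$ is a sum of at most $4^B$ such products $\phi\psi$, one for each pair of labels. Put $\zeta=p^24^Bp^{-N/2}$. Summing over actions and using (9), we obtain
$$\frac{\mathbb EW}p\le\mathbb Ew_*+\zeta,\qquad\mathbb E[w_*(W-w_*)]\le\frac{\mathbb EW}{4p}+\zeta\le\frac{\mathbb Ew_*}4+2\zeta.$$

*Step 3: Bounding the return.* Let $\tau\le H$ be the expected number of steps with a fresh pair. Then $\tau\,\mathbb Ew_*$ is the probability that a hit occurs, so it is at most one.

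A fresh step earns at most $\mathbb EW$ in expectation. After a first hit at $(x,y)$, each remaining step earns $W(x,y)-w_*(x,y)$ in expectation. Hence
$$J\le\frac\tau H\,\mathbb EW+\tau\,\mathbb E[w_*(W-w_*)]\le\frac pH+\frac14+(p+2H)\zeta.$$
We have $p/H\le\delta/2$. Choosing $N$ so that $(p+2H)\zeta\le\delta/2$ gives $J\le1/4+\delta$, while $J^*=1$. ∎

### A.5 Proof of Theorem 7

For a list $Z=(z_1,\dots,z_K)$ of codes, let $\Pi_Z$ be the following joint policy. With probability $\eta$ it plays a uniform joint action. Otherwise it follows a uniformly chosen code from $Z$. Let $d^Z\in\mathcal D$ be its visitation distribution.

*Step 1: Stability.* Draw $Z$ from $\rho^K$, and obtain $Z'$ by resampling $z_1$. In each state, the action laws of $\Pi_Z$ and $\Pi_{Z'}$ differ by moving mass at most $1/K$ from one action to another. The laws of the two episodes are thus within total variation $H/K$.

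Every action also has probability at least $\eta/|A|$. The one-step KL divergence is at most the $\chi^2$ divergence, which is at most $2|A|/(\eta K^2)$. The chain rule and Pinsker's inequality bound the episode distance by $\sqrt{H|A|/\eta}/K$. Combining the two bounds,
$$\mathrm{TV}(d^Z,d^{Z'})\le\frac{\kappa}{K\sqrt\eta}\le\eta.$$

*Step 2: The return gap.* By (1) and the symmetry of the codes,
$$\begin{aligned}\mathbb E[J^*-J(\Pi_Z)]&\le\eta\Delta+\mathbb E\sum_sd^Z(s)\,\ell(s,a_{z_1}(s))\\&\le2\eta\Delta+\mathbb E\sum_sd^{Z'}(s)\,\ell(s,a_{z_1}(s))\\&\le2\eta\Delta+\delta.\end{aligned}$$
The last step uses (2) and the independence of $z_1$ and $Z'$. Fix a list $Z$ that attains this bound.

*Step 3: Message length.* GridComm implements $\Pi_Z$ exactly. Sender $j$ uses at most $bK/K_j+\log_2K_j+1$ bits. For $n=1$ this is $b+\log_2K+1$. For $n\ge2$ it is at most
$$2bK^{1-1/n}+K^{1/n}+2\le5bK^{1-1/n}.$$
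If only agent $0$ acts, each sender can instead transmit its labels under all $K$ codes, using $bK$ bits. Agent $0$ then draws the code and the flag privately, which implements $\Pi_Z$ with hard labels. ∎
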